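# The Price of Null Consistency in Fixed-Budget Best Arm Identification: Sharp Variance-Dependent Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget *best arm identification* (BAI) under the worst-case expected simple regret. Kato et al. (2023) consider *null consistent* strategies, which recommend each of $K$ arms with probability $1/K$ when all means are equal. For total variance $V$ and budget $T$, their lower and upper bounds are $\frac1{12}\sqrt{V/T}$ and $\sqrt{2V\log K/T}$. Unrestricted strategies can remove the logarithm. We show that null consistent strategies in general cannot: their minimax regret has order $\sqrt{(V+\sigma_{\max}^2\log K)/T}$ for every choice of variances.

We also find the sharp constants. Let $\delta=\sigma_{\max}\sqrt{2\log K}$. As $K$ grows, the leading factor of the minimax regret lies between $\max\{\delta,\sqrt{V/e}\}$ and $\max_{d\ge0}(\delta+d)e^{-d^2/(2V)}$. These bounds differ by a factor below $1.69$, and each is attained for every value of $V/\delta^2$. The results extend to nonparametric outcomes with unknown variances, and to treatment selection under type I error control.

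## 1 Introduction

An adaptive experiment with several treatment arms often ends with the choice of one arm. In *fixed-budget BAI*, the number of rounds is set in advance. The choice is judged by its *simple regret*, the shortfall of its mean from the best mean (Bubeck et al., 2011). We ask how the worst-case regret depends on the variances of the outcomes.

Kato et al. (2023) pose this question for *null consistent* strategies, which asymptotically favor no arm when all means coincide. Without contextual information, their lower bound has leading factor $\sqrt V/12$, where $V$ is the sum of the variances. For $K\ge3$, their TS-HIR strategy samples in proportion to the variances, and its upper bound has leading factor $\sqrt{2V\log K}$.

One might attribute this gap to the strategy. Adaptive sampling removes such logarithms for equal variances (Even-Dar et al., 2006; Audibert & Bubeck, 2009) and for unequal variances (Zhou & Tian, 2022). Null consistency also appears harmless, since with equal variances it is obtained by relabeling the arms at random.

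With unequal variances, however, it has a price. An arm that is recommended with probability $1/K$ under the null can be recommended reliably only after passing a test of level $1/K$. For the noisiest arm, this requires a lead of about $\delta/\sqrt T$, where $\delta=\sigma_{\max}\sqrt{2\log K}$.

This testing cost interacts with the cost of searching among the arms. In our hard instance, all noisy arms are raised by an amount just too small to be certified, and one of them is raised further. A strategy must find that arm against the raised background. When it fails, it must fall back on an arm that was not raised at all. The resulting leading factor is
$$\Psi(V,\delta)=\max_{d\ge0}\,(\delta+d)\,e^{-d^2/(2V)}.$$

Our contributions are:

1. a lower bound showing that $\sqrt{2V\log K}$ cannot be improved as a function of $V$ and $K$, even in its constant;
2. a null consistent strategy that achieves $\Psi(V,\delta)$ for all variances as $K$ grows;
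3. the exact asymptotic maximum and minimum of the minimax regret given $V$ and $\sigma_{\max}$;
4. the optimality of variance-proportional sampling among null consistent strategies with a limiting allocation ratio, as $K$ grows.

**Organization.** Section 2 sets up the problem, and Section 3 gives the lower bounds. Section 4 defines the strategy, and Section 5 gives the upper bounds and the main theorem. Section 6 contains extensions and related work. Proofs are in the appendices.

## 2 Problem Setting

There are $K\ge2$ arms and no contextual information. Draws from arm $a$ are independent $\mathcal N(\mu_a,\sigma_a^2)$ variables. The means are unknown, and the *profile* $\sigma=(\sigma_1,\dots,\sigma_K)$ is known, with $\sigma_1\ge\dots\ge\sigma_K>0$. Section 6.1 removes both normality and the knowledge of $\sigma$.

For each budget $T$, a strategy adaptively makes at most $T$ draws and recommends an arm $\widehat a_T$. It may randomize. Let $N_a$ be the number of draws from arm $a$, and let $r_T=\max_a\mu_a-\mu_{\widehat a_T}$.

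**Definition 2.1** (Kato et al., 2023, Definition 3.3). A strategy is *null consistent* if $\mathbb P_\mu(\widehat a_T=a)\to1/K$ as $T\to\infty$, for every arm $a$ and every $\mu$ with $\mu_1=\dots=\mu_K$.

We study the minimax leading factor
$$\mathcal R(\sigma)=\inf_{\text{null consistent strategies}}\ \limsup_{T\to\infty}\ \sup_{\mu\in\mathbb R^K}\sqrt T\,\mathbb E_\mu[r_T].$$

**Notation.** Put
$$L=\log K,\qquad V_m=\sum_{a\le m}\sigma_a^2,\qquad V=V_K,\qquad \delta_m=\sigma_m\sqrt{2L}.$$
We multiply outcomes by $\sqrt T$. Arm $a$ then has mean $\theta_a=\sqrt T\mu_a$, and an average of $tT$ of its outcomes has variance $\sigma_a^2/t$. We call $\sqrt T r_T$ the *loss*. Let $\theta^*=\max_a\theta_a$ and $\theta_0=K^{-1}\sum_a\theta_a$.

Numbers of draws are rounded down. A term $o_T(1)$ vanishes as $T\to\infty$, uniformly in $\theta$. A term $o_K(1)$ depends only on $K$ and vanishes as $K\to\infty$.

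The function $\Psi$ has the dual form
$$\Psi(V,\delta)=\min_{\lambda>0}\ \lambda^{-1}\exp\left(\lambda\delta+\lambda^2V/2-1\right).\tag{1}$$
Indeed, $x\le\lambda^{-1}e^{\lambda x-1}$ and $\lambda d-d^2/(2V)\le\lambda^2V/2$. With $x=\delta+d$, both are equalities when $\lambda=d/V=1/(\delta+d)$.

By its definition, $\Psi$ is nondecreasing in both arguments. For $c>0$ and $x\ge0$, it satisfies
$$\Psi(c^2V,c\delta)=c\Psi(V,\delta),\quad \Psi(V,\delta+x)\le\Psi(V,\delta)+x,\quad \Psi(V,0)=\sqrt{V/e},\quad \Psi(V,\delta)\ge\delta.\tag{2}$$

## 3 Lower Bounds for Null Consistent Strategies

### 3.1 Recap: Bounds in Terms of the Total Variance

In our notation, Corollary 3.6 and Theorem 5.4 of Kato et al. (2023) correspond to
$$\sqrt V/12\le\mathcal R(\sigma)\le\sqrt{2V\log K}.\tag{3}$$
With known variances, the upper bound is easy to verify. Draw arm $a$ a total of $T\sigma_a^2/V$ times and recommend the largest sample mean. Every sample mean has variance $V+o_T(1)$, so this strategy is null consistent. Its expected loss is at most the expected maximum of the $K$ estimation errors.

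### 3.2 Lower Bounds for Arbitrary Sampling Rules

Let $\phi(q)=(1-q)q^{q/(1-q)}$. This function increases to $1$ as $q\downarrow0$.

**Theorem 3.1** (Lower bounds for every $K$). *For every profile,*
$$\mathcal R(\sigma)\ge\phi(1/K)\sqrt{(1-1/K)V/e}.\tag{4}$$
*Moreover, for every $q\in(0,1)$ and every integer $1\le m\le qK$,*
$$\mathcal R(\sigma)\ge\phi(q)\,\Psi\Big((1-q)V_m,\ \sqrt2\,\sigma_m\big(\sqrt{\log(K/m)}-\sqrt{\log(1/q)}\big)\Big).\tag{5}$$

The bound (4) exceeds $0.107\sqrt V$ for every $K$. The bound (5) comes from raising the $m$ noisiest arms together.

**Corollary 3.2.** *For every profile,*
$$\mathcal R(\sigma)\ge(1-o_K(1))\max_{m\le K}\Psi(V_m,\delta_m)\ge(1-o_K(1))\max\{\delta_1,\sqrt{V/e}\}.$$

The proofs are in Appendix A. They use only means of order $T^{-1/2}$, and they also hold with $\liminf$ in place of $\limsup$.

### 3.3 Lower Bounds under a Target Allocation Ratio

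The sampling proportions of TS-HIR converge to constants. Every null consistent strategy with this property pays the logarithm on the whole of $V$.

**Theorem 3.3.** *Suppose that a strategy is null consistent and that, under $\mu=0$, each $N_a/T$ converges in probability to a constant. Then, for every profile,*
$$\liminf_{T\to\infty}\sup_\mu\sqrt T\,\mathbb E_\mu[r_T]\ge(1-o_K(1))\sqrt{2V\log K}.$$

Variance-proportional sampling is therefore asymptotically optimal in this class, including the constant.

## 4 The SSC Strategy

The *Search–Select–Certify* (SSC) strategy searches with an index rule and then selects a candidate from a shortlist. It recommends the candidate only if the average outcome during the search refutes the null.

### 4.1 The Search Rule

Let $\widehat\theta_a(j)$ be the average of the first $j$ outcomes of arm $a$ within the search. For a parameter $\lambda>0$, define the index
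$$U_a(j)=\widehat\theta_a(j)+\frac{\lambda T\sigma_a^2}{2j}.$$
A *search* on a set of arms first draws each of them once. In every later round, it *selects* and draws the arm with the largest current index. Ties go to the smallest label.

Suppose that arm $a$ receives $n_a$ of the first $n$ selections. Define
$$\overline Y=\sum_a\frac{n_a}{n}\widehat\theta_a(n_a),\qquad \overline\theta=\sum_a\frac{n_a}{n}\theta_a,$$
omitting terms with $n_a=0$. Thus $\overline Y$ averages all outcomes so far except the latest one from each arm. We say that the search has *length* $t$ if $n/T\to t$.

### 4.2 The SSC Strategy

Fix $\eta\in(0,1/3)$, and put
$$t=1-3\eta,\qquad u=\sqrt{2\Big(\frac{\sigma_1^2}{t}+\frac{V}{\eta K}\Big)\log(2K)}.$$
Let $\lambda$ attain the minimum in (1) for $\Psi(V/t,u)$. Each stage uses fresh outcomes.

> **Algorithm 1: SSC strategy.**
>
> **Stage 1.** Draw each arm $a$ a total of $\eta T\sigma_a^2/V$ times. Let $\widehat\theta_0$ be the average of the $K$ sample means.
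>
> **Stage 2.** Search on all arms for $n=\lfloor tT\rfloor-K$ selections. Record $\overline Y$, and choose an arm $J$ with probabilities $n_a/n$. Continue the search for $n'=\lfloor\eta T\rfloor$ more selections. Shortlist $J$ and every arm selected more than $n'$ times in total.
>
> **Stage 3.** Draw each shortlisted arm $\eta^2T$ times. The *candidate* is the one with the largest sample mean.
>
> **Recommendation.** If $\overline Y\ge\widehat\theta_0+u$, *certify* and recommend the candidate. Otherwise recommend an arm drawn from the fallback distribution $f$ in (6).

The shortlist has at most $1/\eta$ arms, so the budget is respected.

Let $p_a$ be the probability, under equal means, of certifying with candidate $a$. By translation equivariance, it does not depend on the common mean. Put
$$p=\sum_ap_a,\qquad f_a=\frac{1/K-p_a}{1-p}.\tag{6}$$
We will show that $p\le1/K$ for large $T$. Then $f$ is a probability vector, and each arm is recommended with probability exactly $1/K$ under the null. If $p>1/K$, take $f$ uniform.

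## 5 Asymptotic Minimax Optimality

### 5.1 Upper Bounds for the Expected Simple Regret

Regard each arm as having an infinite sequence of outcomes, and let $I_a=\inf_{j\ge1}U_a(j)$. Let $\ell$ be the smallest index at which one of the first $n$ selections is made.

**Lemma 5.1.** *Consider a search of length $t$ on arms whose standard deviations are at most $s$.*

1. *$\mathbb P(I_a\le\theta_a-x)\le e^{-\lambda x}$ for all real $x$.*
2. *$\overline Y\ge\ell-\gamma$, where $\gamma=\lambda VT/(2n)$. Also, $\ell\ge I_a$ for every arm in the search.*
3. *$\overline Y-\overline\theta=\Xi+\Xi'$, where $\Xi$ is centered sub-Gaussian with variance proxy $s^2/t+o_T(1)$, and $\mathbb E|\Xi'|=o_T(1)$.*

*The same holds if arms are withdrawn after a fixed number of selections, with $\ell\ge I_a$ asserted only for arms that are not withdrawn.*

**Theorem 5.2** (Upper bound for the SSC strategy). *The SSC strategy is null consistent. For every $\theta$, its expected loss is at most*
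$$\frac K{K-1}\left\{\Psi\Big(\frac Vt,u\Big)+\sqrt{\frac V{\eta K}}+\frac{\sigma_1}{\sqrt t}\right\}+\frac{\sigma_1}{\eta}\sqrt{2\log\frac1\eta}+o_T(1).\tag{7}$$
*The bound with $u=0$ holds for the* unrestricted variant, *which tunes $\lambda$ with $u=0$ and always recommends the candidate.*

A smaller regret is possible when only one arm is costly to certify. A strategy can estimate that arm's lead and then decide at random whether to spend budget on certifying it.

**Theorem 5.3** (One noisy arm). *Along any sequence of profiles with $K\to\infty$ and $\delta_2/\max\{\delta_1,\sqrt V\}\to0$,*
$$\mathcal R(\sigma)=(1+o(1))\max\{\delta_1,\sqrt{V/e}\}.$$

The proofs are in Appendices B and C.

### 5.2 Matching Bounds

**Theorem 5.4** (Main theorem).

*(a) There are absolute constants $c,C>0$ such that, for every $K\ge2$ and every profile,*
$$c\sqrt{V+\sigma_1^2\log K}\le\mathcal R(\sigma)\le C\sqrt{V+\sigma_1^2\log K}.$$

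*(b) For every profile,*
$$(1-o_K(1))\max\{\delta_1,\sqrt{V/e}\}\ \le\ \mathcal R(\sigma)\ \le\ (1+o_K(1))\,\Psi(V,\delta_1),$$
*and $\Psi(V,\delta_1)<1.69\max\{\delta_1,\sqrt{V/e}\}$.*

*(c) Both bounds in (b) are sharp. For each $\rho\in(0,\infty)$, each is attained asymptotically along a sequence of profiles with $V/\delta_1^2\to\rho$.*

*(d) As $K\to\infty$, the best constants in (3) satisfy*
$$\inf_\sigma\frac{\mathcal R(\sigma)}{\sqrt V}\to\frac1{\sqrt e},\qquad \sup_\sigma\frac{\mathcal R(\sigma)}{\sqrt{2V\log K}}\to1.$$

The proof is in Appendix D. By (2), the bounds in (b) coincide asymptotically when $V/\delta_1^2$ tends to zero or infinity. By Corollary 3.2, the SSC strategy is also asymptotically minimax whenever the arms of variance $\sigma_1^2$ carry a $1-o(1)$ share of $V$.

For comparison, drop null consistency and recommend $J$ after a search of length one with $\lambda=\sqrt{2/V}$. Lemma 5.1 bounds the limiting expected loss by
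$$1/\lambda+\lambda V/2+\sigma_1\le(1+\sqrt2)\sqrt V.$$
The logarithm in (a) is therefore caused by null consistency.

## 6 Discussion and Related Work

### 6.1 Nonparametric Models with Unknown Variances

Let $\mathcal P_M(\sigma)$ contain all models in which arm $a$ has variance $\sigma_a^2$ and fourth central moment at most $M$. The means and the shapes of the distributions are otherwise arbitrary.

**Proposition 6.1.** *For every $K$ and $\varepsilon>0$, there is a strategy that knows neither $\sigma$ nor $M$, is null consistent on every $\mathcal P_M(\sigma)$, and satisfies*
$$\limsup_{T\to\infty}\sup_{P\in\mathcal P_M(\sigma)}\sqrt T\,\mathbb E_P[r_T]\le(1+\varepsilon)\mathcal R(\sigma).$$

For $M\ge3\sigma_1^4$, this class contains the Gaussian models. Its minimax leading factor is then $\mathcal R(\sigma)$, and Theorem 5.4 applies unchanged.

### 6.2 Treatment Selection under Type I Error Control

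Suppose that $m\ge2$ Gaussian treatments of variance $s^2$ compete with a status quo of known value zero. Regret is measured against the best of these $m+1$ options. A strategy has *level* $\alpha$ if, for all large $T$, it abandons the status quo with probability at most $\alpha$ whenever no treatment has a positive mean.

**Proposition 6.2.** *As $\alpha\to0$, uniformly in $m$, the minimax leading factor among strategies of level $\alpha$ is*
$$(1+o(1))\,s\,\Psi\big(m,\sqrt{2\log(1/\alpha)}\big).$$

Both propositions are proved in Appendix E.

### 6.3 Related Work

The closest work is Kato et al. (2023), from which we take the problem and the class of strategies. Our bound (4) refines their change-of-measure argument.

For two arms, Adusumilli (2022) and Kato (2024) study the minimax optimality of the Neyman allocation. Joo (2025) studies minimax selection after a nonadaptive experiment, and Lalitha et al. (2023) adapt sequential halving to unequal variances. Zhou & Tian (2022) show that order $V/\varepsilon^2$ draws are necessary and sufficient to find an $\varepsilon$-optimal arm with constant confidence. Hassidim et al. (2020) study sharp constants for many arms with a common noise bound. These works do not address the cost of null consistency.

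Several of our tools are standard. Setting an arm aside when its running sum crosses a line is familiar from sequential search (Lai et al., 2011; Chandrasekaran & Karp, 2014). Controlling the lowest index of the best arm by a maximal inequality follows the analysis of MOSS (Audibert & Bubeck, 2009). Lemma A.1 is the usual Hölder bound for Rényi divergences; see Mironov (2017). Thall et al. (1988) combine selection with testing in clinical trials, and Manski & Tetenov (2016) contrast testing with regret as design criteria.

## 7 Conclusion

Null consistency adds a term of order $\sigma_{\max}\sqrt{\log K/T}$ to the minimax simple regret. We determined the order of that regret for every profile, and its sharp asymptotic bounds given the total and largest variances.

For a general profile with several noise levels, the constant is determined only within a factor of $1.69$. The sharp constants take $T\to\infty$ before $K\to\infty$, and our error terms decay slowly in $K$. We have not treated contextual information.

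## References

- Adusumilli, K. (2022). Neyman allocation is minimax optimal for best arm identification with two arms. arXiv:2204.05527.
- Audibert, J.-Y. and Bubeck, S. (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Bubeck, S., Munos, R., and Stoltz, G. (2011). Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science*.
- Chandrasekaran, K. and Karp, R. (2014). Finding a most biased coin with fewest flips. *COLT*.
- Chen, L. H. Y., Goldstein, L., and Shao, Q.-M. (2011). *Normal Approximation by Stein's Method*. Springer.
- Even-Dar, E., Mannor, S., and Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- Hassidim, A., Kupfer, R., and Singer, Y. (2020). An optimal elimination algorithm for learning a best arm. *NeurIPS*.
- Joo, J. (2025). Selecting the best arm in one-shot multi-arm RCTs. arXiv:2509.03796.
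- Kato, M. (2024). Minimax optimal simple regret in two-armed best-arm identification. arXiv:2412.17753.
- Kato, M., Imaizumi, M., Ishihara, T., and Kitagawa, T. (2023). Asymptotically optimal fixed-budget best arm identification with variance-dependent bounds. arXiv:2302.02988.
- Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
- Lai, L., Poor, H. V., Xin, Y., and Georgiadis, G. (2011). Quickest search over multiple sequences. *IEEE Transactions on Information Theory*.
- Lalitha, A., Kalantari, K., Ma, Y., Deoras, A., and Kveton, B. (2023). Fixed-budget best-arm identification with heterogeneous reward variances. arXiv:2306.07549.
- Manski, C. F. and Tetenov, A. (2016). Sufficient trial size to inform clinical practice. *PNAS*.
- Mironov, I. (2017). Rényi differential privacy. *IEEE CSF*.
- Thall, P. F., Simon, R., and Ellenberg, S. S. (1988). Two-stage selection and testing designs for comparative clinical trials. *Biometrika*.
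- Zhou, R. and Tian, C. (2022). Approximate top-$m$ arm identification with heterogeneous reward variances. *AISTATS*.

## Appendix A: Proofs of the Lower Bounds

### A.1 Change of Measure

Write $\mathbb P_\theta$ for the law of the experiment, and let $\mathcal I_\theta=\sum_aN_a\theta_a^2/(2T\sigma_a^2)$.

**Lemma A.1.** *Let $0\le i\le b$. If $\mathcal E\subseteq\{\mathcal I_\theta\le i\}$ and $\mathbb P_0(\mathcal E)\le e^{-b}$, then $\mathbb P_\theta(\mathcal E)\le e^{-(\sqrt b-\sqrt i)^2}$.*

*Proof.* The likelihood ratio of $\mathbb P_{k\theta}$ to $\mathbb P_0$ has the form $\exp(kS-k^2\mathcal I_\theta)$, where $S$ does not depend on $k$. It has mean one. Hence, for $k\ge1$,
$$\mathbb E_0\big[e^{k(S-\mathcal I_\theta)};\mathcal E\big]\le e^{(k^2-k)i}.$$
Hölder's inequality gives $\mathbb P_\theta(\mathcal E)\le\exp\{(k-1)i-(1-1/k)b\}$. Take $k=\sqrt{b/i}$, or let $k\to\infty$ if $i=0$. ∎

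We also use Lemma 1 of Kaufmann et al. (2016). If $\theta'$ differs from $\theta$ by $d$ in coordinate $a$ alone, then every event $\mathcal E$ satisfies
$$\mathrm{kl}\big(\mathbb P_\theta(\mathcal E),\mathbb P_{\theta'}(\mathcal E)\big)\le\frac{d^2\,\mathbb E_\theta N_a}{2T\sigma_a^2},$$
where $\mathrm{kl}$ is the Bernoulli relative entropy.

Let $h$ be the binary entropy. We have $\mathrm{kl}(x,x')\ge x\log(1/x')-h(x)$ and $\phi(q)=e^{-h(q)/(1-q)}$. It follows that
$$\mathbb P_\theta(\mathcal E)\ge1-q\quad\Longrightarrow\quad\mathbb P_{\theta'}(\mathcal E)\ge\phi(q)\exp\Big(-\frac{d^2\,\mathbb E_\theta N_a}{2(1-q)T\sigma_a^2}\Big).\tag{8}$$

### A.2 Proof of Theorem 3.1

Let $s$ be the second argument of $\Psi$ in (5). Set $\theta_a=s$ for $a\le m$ and $\theta_a=0$ otherwise. Then $\mathcal I_\theta\le s^2/(2\sigma_m^2)$ under every sampling rule.

Null consistency gives $\mathbb P_0(\widehat a_T\le m)\to m/K$. By Lemma A.1,
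$$\liminf_{T\to\infty}\mathbb P_\theta(\widehat a_T>m)\ge1-q.$$

Since $\sum_{a\le m}\mathbb E_\theta N_a\le T$, for each $T$ some $a\le m$ satisfies $\mathbb E_\theta N_a/(T\sigma_a^2)\le1/V_m$. Obtain $\theta'$ by raising this arm to $s+d$. Under $\theta'$, the loss on $\{\widehat a_T>m\}$ is $s+d$. By (8), the lower limit of the worst-case expected loss is at least
$$\phi(q)(s+d)\exp\Big(-\frac{d^2}{2(1-q)V_m}\Big).$$
Maximizing over $d$ proves (5).

For (4), take $\theta=0$ and choose $a$ with $\mathbb E_0N_a/(T\sigma_a^2)\le1/V$. Raise this arm by $d$, and apply (8) to $\{\widehat a_T\ne a\}$, whose null probability tends to $1-1/K$. Then maximize over $d$. ∎

### A.3 Proof of Corollary 3.2

If $m\le L^2$, use (5) with $q=1/L$, which is admissible for large $K$. The second argument of $\Psi$ is at least $(1-o_K(1))\delta_m$. Monotonicity and (2) give the claim.

If $m>L^2$, then $\delta_m^2\le2LV/m\le2V/L$. Thus $\Psi(V_m,\delta_m)\le\sqrt{V/e}+\sqrt{2V/L}$, and (4) suffices.

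The last inequality of the corollary follows by taking $m=1$ and $m=K$. ∎

### A.4 Proof of Theorem 3.3

Let $w_a$ be the limit of $N_a/T$, and choose $a$ with $w_a\le\sigma_a^2/V$. Give this arm the mean $s=\sqrt{2V}(\sqrt L-\sqrt{\log L})$, and give the others mean zero.

Fix $\varepsilon>0$. The event $\{N_a/T>w_a+\varepsilon\}$ has vanishing null probability. Since $\mathcal I_\theta$ is bounded, Lemma A.1 shows that its probability under $\theta$ also vanishes.

On its complement, $\mathcal I_\theta\le s^2/(2V)+\varepsilon s^2/(2\sigma_a^2)$. Apply Lemma A.1 to the intersection of this complement with $\{\widehat a_T=a\}$, and let $\varepsilon\downarrow0$. This gives $\limsup_T\mathbb P_\theta(\widehat a_T=a)\le1/L$. The limiting expected loss is therefore at least $(1-1/L)s$. ∎

## Appendix B: Proofs for the SSC Strategy

### B.1 Proof of Lemma 5.1

Let $W_a(j)$ be the sum of the first $j$ centered outcomes of arm $a$.

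*Part 1.* Assume $x>0$, since the claim is otherwise trivial. The process
$$\exp\Big\{-\frac{2x}{T\sigma_a^2}\big(W_a(j)+jx\big)\Big\}$$
is a martingale with mean one. It is at least $e^{\lambda x}$ whenever $U_a(j)\le\theta_a-x$. Ville's inequality bounds the probability that this ever happens by $e^{-\lambda x}$. Applying this with $x'\uparrow x$ covers an infimum that is not attained.

*Part 2.* If $n_a\ge1$, the last selection of arm $a$ was made at index $U_a(n_a)\ge\ell$. Multiply by $n_a/n$ and sum over $a$. Also, each selected index is at least the current index of every available arm, so $\ell\ge I_a$.

*Part 3.* Let $\Xi=n^{-1}\sum_aW_a(n_a+1)$. This sum contains the noise of every draw made so far. It is a martingale with at most $n+K$ conditionally Gaussian increments, each of variance at most $Ts^2$.

The remainder consists of one noise term per arm, divided by $n$. Bounding each by the largest absolute value among that arm's first $n+1$ noise terms gives
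$$\mathbb E|\Xi'|\le Ks\sqrt{2T\log(2n+2)}/n=o_T(1).$$
The same arguments apply when arms are withdrawn. ∎

### B.2 Proof of Theorem 5.2

**Step 1: null consistency.** The error $\widehat\theta_0-\theta_0$ is independent of the search. It is centered Gaussian with variance $V/(\eta K)+o_T(1)$. Under the null, $\overline\theta=\theta_0$, so Lemma 5.1(3) and the choice of $u$ give $\limsup_Tp\le1/(2K)$.

For large $T$, the distribution (6) is therefore valid, and $p_a+(1-p)f_a=1/K$. Moreover, $f_a\le1/(K-1)$. Under any $\theta$, the fallback has expected loss at most $\frac K{K-1}(\theta^*-\theta_0)$.

**Step 2: decomposition of the loss.** Fix a best arm $a^*$, and define
$$Z=\begin{cases}\theta^*-\theta_0&\text{if there is no certification},\\0&\text{if there is certification and $a^*$ is selected more than $n'$ times},\\\theta^*-\overline\theta&\text{otherwise.}\end{cases}$$
Given the outcomes of Stages 1 and 2, the mean of $\theta_J$ is $\overline\theta$. Stage 3 loses, relative to the best shortlisted arm, at most the expected maximum of its estimation errors. Hence the expected loss is at most
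$$\frac K{K-1}\mathbb EZ+\frac{\sigma_1}\eta\sqrt{2\log(1/\eta)}+o_T(1).\tag{9}$$

**Step 3: removing the best arm.** Run the search without $a^*$, on the same outcome sequences. Let $C_1,C_2,\dots$ be its selected indices, and put $C=\min_{i\le n}C_i$. In the actual search, the other arms are selected in the same order and at the same indices. This has two consequences.

First, before each of the first $n$ actual selections, the largest index among the other arms is one of $C_1,\dots,C_n$. Thus $\ell\ge C$, and Lemma 5.1(2) gives
$$\overline Y\ge\max\{C,I_{a^*}\}-\gamma.\tag{10}$$

Second, suppose that $a^*$ receives at most $n'$ of the $n+n'$ selections. Then the selections at indices $C_1,\dots,C_n$ all take place. Each is made in preference to $a^*$, so $I_{a^*}\le C$.

**Step 4: bounding $Z$.** Put
$$D=\max\{C,\widehat\theta_0+u+\gamma\},\qquad x=\theta^*-D.$$
The variable $D$ is independent of $I_{a^*}$. If $I_{a^*}>D$, Step 3 shows that $Z=0$. Otherwise there are two cases.

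- Without certification, (10) forces $D=\widehat\theta_0+u+\gamma$. Hence $Z=x+u+\gamma+\widehat\theta_0-\theta_0$.
- With certification, (10) gives $\overline Y\ge D-\gamma$. Hence $Z\le x+\gamma+\overline Y-\overline\theta$.

In all cases,
$$Z\le(x+u+\gamma)_+\mathbf 1[I_{a^*}\le D]+|\widehat\theta_0-\theta_0|+|\overline Y-\overline\theta|.$$
By Lemma 5.1(1), the conditional mean of the first term given $D$ is at most
$$(x+u+\gamma)_+e^{-\lambda x}\le\lambda^{-1}e^{\lambda(u+\gamma)-1}=\Psi(V/t,u)+o_T(1).$$
The other terms have means at most $\sqrt{V/(\eta K)}+o_T(1)$ and $\sigma_1/\sqrt t+o_T(1)$. Substituting into (9) proves (7).

For the unrestricted variant, take $D=C$. Only the case with certification occurs, and the calculation holds with $u=0$. ∎

## Appendix C: Proof of Theorem 5.3

The lower bound is Corollary 3.2. The upper bound uses the following inequality.

**Lemma C.1.** *Let $z\ge v\ge1$ and $t=1-v^{-2}$. Put $g=ze^{1/2-z/\sqrt e}$ and $b=(z-v)e^{-t(z-e/2)}$. Then $g/v+(1-1/v)b\le1$.*

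*Proof.* Let $\varepsilon=v-1$ and $s=z/\sqrt e-1$. Then $g=(1+s)e^{-s}\le1$, and the claim is $\varepsilon(b-1)\le1-g$. We may assume $\varepsilon>0$ and $b>1$.

If $z<e/2$, then $b\le0.36e^{0.36}<1$. Hence $z\ge e/2$, and $b>1$ forces $z>v+1$. In particular $s>0$, so
$$1-g\ge\frac{s^2}{2+2s+s^2}\ge\frac{\min\{1,s^2\}}5.$$

Since $t\le2\varepsilon$, we have $t(e/2-v)\le2\varepsilon(0.36-\varepsilon)_+\le0.065$. Maximizing $b$ over $z$ gives
$$b\le t^{-1}e^{t(e/2-v)-1}\le0.4/t.$$
It follows that $t<0.4$ and $v<4/3$. Using $\varepsilon/t=v^2/(v+1)\le1/2+\varepsilon$, we also get $\varepsilon(b-1)\le1/5$. This settles the case $s\ge1$.

Now let $s<1$. For $1\le v\le4/3$,
$$t(z-e/2)\ge\varepsilon\,\frac{(v+1)(v-0.36)}{v^2}\ge1.25\,\varepsilon.$$
Thus $b\le(z-v)/(1+1.25\varepsilon)$, and
$$\varepsilon(b-1)\le\varepsilon(z-2-2.25\varepsilon)\le(z-2)^2/9.$$
Finally, $0<z-2\le(2\sqrt e-2)s\le1.3s$, so the last expression is at most $s^2/5$. ∎

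Rescale so that $\max\{\delta_1,\sqrt{V/e}\}=1$. Then
$$\sigma_1^2\le1/(2L),\qquad V\le e,\qquad\sigma_2^2=o(1/L).$$
Fix $\eta\in(0,1/10)$. In this appendix, $o(1)$ refers to $T\to\infty$ followed by $K\to\infty$, uniformly in $\theta$. Put
$$\nu_a=\theta_a-\theta_0,\qquad y=\nu_1,\qquad z=\max_{a\ge2}\nu_a,\qquad G=\sum_{a\ge2}(\nu_a-3\eta)_+.$$
Let $\kappa=\eta^2/H$, where $H=H(\eta)\ge1$ is chosen below.

**The strategy.**

1. Compute $\widehat\theta_0$ as in Stage 1. Draw arm 1 another $\eta T$ times, and let $\widehat y$ be its sample mean minus $\widehat\theta_0$. Search on arms $2,\dots,K$ with length $\eta$ and parameter $\lambda_0=\eta^2/2$.
2. Raise an *alarm* if $\widehat y\ge2/\sqrt\eta$ or $\overline Y\ge\widehat\theta_0+\eta$. In that case, run the unrestricted variant with budget $T$ and its own parameter $\eta$ set to $L^{-1/4}/4$, and stop.
3. Otherwise put $v=\max\{1,\widehat y\}$. With probability $1/v$, take branch A, where $t=1$ and $\lambda=e^{-1/2}$. With the remaining probability, take branch B, where $t=\lambda=1-v^{-2}$.
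4. In branch B only, draw arm 1 another $(v^{-2}+8\eta)T$ times. *Approve* it if this fresh mean is at least $\widehat\theta_0+(1-\eta)v$.
5. Search on arms $2,\dots,K$ with length $t+\eta$ and parameter $\lambda$. Withdraw each arm after $\kappa T$ selections. At most $2/\kappa$ arms are withdrawn, so arms remain available for large $K$.
6. Divide $\eta T$ fresh draws equally among the withdrawn arms. Approve those whose fresh mean is at least $\widehat\theta_0+\eta$.
7. Recommend the approved arm with the largest fresh mean. If there is none, use a fallback distribution.

This uses at most $(1+13\eta+o_T(1))T$ draws.

**Null consistency.** Consider equal means. Apart from the negligible term $\Xi'$, the errors of $\widehat\theta_0$, of $\overline Y$ in step 1, and of the means in step 6 have variance proxy $o(1/L)$. Each therefore exceeds $\eta/2$ in absolute value with probability $o(1/K)$. Also, $\mathbb P(\widehat y\ge2/\sqrt\eta)\le K^{-4+o(1)}$.

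When $|\widehat\theta_0-\theta_0|\le\eta$, approval in step 4 requires an error of at least $(1-2\eta)v$. The conditional variance of this error is at most $v^2/(2L(1+8\eta))$, up to rounding. Its probability is therefore at most $K^{-(1-2\eta)^2(1+8\eta)+o(1)}=o(1/K)$.

An alarm or approval thus has null probability $o(1/K)$. The strategy is translation equivariant, so choosing the fallback as in (6) makes it null consistent.

**Reduction to bounded means.** After an alarm, Theorem 5.2 bounds the conditional expected loss by $1+o(1)$.

Let $\zeta$ be the largest absolute error among $\widehat\theta_0$, $\widehat y$, and the fresh means in steps 4 and 6. Their number is bounded, so $\mathbb E\zeta=o(1)$. Every approved arm has $\nu_a\ge-2\zeta$. Without an alarm, the loss, averaged over the fallback, is therefore at most
$$\frac K{K-1}\max\{y,z\}+2\zeta.\tag{11}$$

If there is no alarm, Lemma 5.1(2) gives $I_a<\widehat\theta_0+2\eta$ for every $a\ge2$ in the first search. These infima are independent. Lemma 5.1(1) and a Gaussian moment bound show that, for large $K$,
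$$\mathbb P(\text{no alarm})\le\min\left\{2e^{-\lambda_0z},\ 2e^{2/\sqrt\eta-y},\ e^{-\lambda_0G}+o(1)\right\}.$$

By the first two bounds, there is $H_1(\eta)\ge1$ such that $\max\{y,z\}\,\mathbb P(\text{no alarm})\le\eta$ whenever $\max\{y,z\}>H_1$. Choose $H\ge H_1$ with $H_1e^{-\lambda_0H}\le\eta$. By (11), the total expected loss is at most $1+\eta+o(1)$ unless $\max\{y,z\}\le H$ and $G\le H$. We now assume these two inequalities.

**Expected loss without an alarm.** In step 5,
$$\overline\theta-\theta_0\le3\eta+G\kappa/\eta+o(1)\le4\eta+o(1).$$
Call it a *miss* if a fixed best arm among $2,\dots,K$ is not withdrawn. By Lemma 5.1(2) and (3), outside an event of probability $o(1)$, a miss forces that arm's lowest index to be at most $\theta_0+\lambda e/(2t)+5\eta$. Given step 1 and the branch, Lemma 5.1(1) bounds the probability of a miss by
$$e^{5\eta}\exp\{-\lambda z+\lambda^2e/(2t)\}+o(1).\tag{12}$$

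By (11), the event $\zeta>\eta/4$ contributes $o(1)$ to the expected loss. On its complement, $y\le v+\eta$. In branch B we also have $|y-v|\le\eta$, and arm 1 is approved. There are two cases.

- If $z\le v$, the loss is at most $v+O(\eta)+o(1)$ in branch A and $O(\eta)$ in branch B. Its average is at most $1+O(\eta)+o(1)$.
- If $z>v$ and there is no miss, the arm attaining $z$ is approved and the loss is $O(\eta)$. On a miss, the loss is at most $z$ in branch A and $z-v$ in branch B, up to $O(\eta)+o(1)$. By (12) and Lemma C.1, the average is at most $e^{5\eta}+O(\eta)+o(1)$.

The constants in $O(\eta)$ are absolute. Combining the alarm and no-alarm cases gives an expected loss of at most $1+O(\eta)+o(1)$. Fitting the strategy into budget $T$ multiplies this by $\sqrt{1+13\eta}$. Letting $\eta\downarrow0$ completes the proof. ∎

## Appendix D: Proof of Theorem 5.4

*Part (b).* The lower bound is Corollary 3.2. For the upper bound, take $\eta=L^{-1/4}/4$ in (7). By (2),
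$$\Psi(V/t,u)\le\frac{\Psi(V,\delta_1)+\sigma_1\sqrt{2\log2}}{\sqrt t}+\sqrt{\frac{2V\log(2K)}{\eta K}}.$$
Since $\sigma_1=\delta_1/\sqrt{2L}$, every remainder here and in (7) is $o_K(1)(\delta_1+\sqrt V)$. By (2), this is $o_K(1)\Psi(V,\delta_1)$.

Monotonicity and homogeneity give $\Psi(V,\delta_1)\le\Psi(e,1)\max\{\delta_1,\sqrt{V/e}\}$. Taking $\lambda=0.45$ in (1) shows that $\Psi(e,1)<1.69$.

*Part (a).* For $K$ above an absolute constant, use (b). For the remaining $K$, use (4), the upper bound in (3), and $\sigma_1^2\le V$.

*Part (c).* Give $m=\lceil2\rho L\rceil$ arms variance one and the others variance $K^{-2}$. Then $V_m/V\to1$ and $\delta_m=\delta_1$, so Corollary 3.2 matches the upper bound.

Alternatively, give arm 1 variance one and the others variance $2\rho L/K$. Then Theorem 5.3 matches the lower bound. In both cases, $V/\delta_1^2\to\rho$.

*Part (d).* The first limit follows from (4) and from (b) with equal variances. The second follows from (3) and from (b) with $\sigma_1^2/V\to1$. ∎

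## Appendix E: Proofs of the Extensions

### E.1 Proof of Proposition 6.1

We use unscaled outcomes here and allow profiles in any order. The function $\mathcal R$ is homogeneous. It is also nondecreasing in each $\sigma_a$, because a strategy can add noise to its observations.

Fix $\eta>0$. For each profile $\sigma'$ whose entries are integer powers of $1+\eta$, fix a null consistent Gaussian strategy with leading factor at most $(1+\eta)\mathcal R(\sigma')$.

**The strategy.** Draw each arm $T^{0.95}$ times, obtaining sample means $\widetilde\mu_a$ and sample variances $\widehat\sigma_a^2$. Let $\sigma_a'$ be the smallest grid value that is at least $(1+\eta)\widehat\sigma_a$, or one if $\widehat\sigma_a=0$.

Split the remaining budget into $N=\lfloor T^{0.1}\rfloor$ blocks of size $b\sim T^{0.9}$. Run the Gaussian strategy for $\sigma'$ with budget $N$. Answer each request for arm $a$ with $\sqrt b$ times a fresh block mean, plus independent $\mathcal N(0,\sigma_a'^2-\widehat\sigma_a^2)$ noise.

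Let $A$ be its recommendation, and put $\tau=T^{-0.45}$. Recommend $A$ unless $\max_a\widetilde\mu_a-\widetilde\mu_A>\tau$. In that case, recommend the arm with the largest pilot mean.

**Gaussian approximation.** By Chebyshev's inequality, outside an event of probability $O(T^{-0.45})$, every arm satisfies $|\widehat\sigma_a^2-\sigma_a^2|\le T^{-1/4}$. Condition on such a pilot sample. For large $T$, the profile $\sigma'$ lies in a fixed finite set and satisfies $\sigma'\le(1+\eta)^3\sigma$.

A standardized sum of $b$ i.i.d. variables is within Wasserstein distance $C\beta_3/\sqrt b$ of the standard normal, where $\beta_3$ is the standardized third absolute moment (Chen et al., 2011). The scaled block mean is therefore within Wasserstein distance $O(T^{-1/4})$ of $\mathcal N(\sqrt b\mu_a,\widehat\sigma_a^2)$.

Adding normal noise of standard deviation $s$ turns Wasserstein distance $w$ into total variation distance at most $w/(s\sqrt{2\pi})$. Each answer is thus within $O(T^{-1/4})$ of $\mathcal N(\sqrt b\mu_a,\sigma_a'^2)$ in total variation.

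Consequently, the law of $A$ is within $O(T^{-0.15})$ of its law in the Gaussian experiment. In that experiment, $A$ is asymptotically uniform under the null, and its expected regret is at most $\{(1+\eta)^4\mathcal R(\sigma)+o(1)\}/\sqrt T$.

For the null statement, the common mean $\sqrt b\mu_1$ varies with $T$, so we choose the Gaussian strategies to be translation invariant. This costs nothing in the limit. Indeed, estimate a common location from $o(N)$ draws, and subtract it from all later outcomes. Then add an independent uniform shift on $[0,1]$ to all of them, and run the original strategy. Its worst-case regret is unchanged. Under the null, the law of the resulting common mean converges in total variation to the uniform law on $[0,1]$. Dominated convergence then gives null consistency, uniformly in the original common mean.

**The final comparison.** Let $\zeta=2\max_a|\widetilde\mu_a-\mu_a|$, so that $\mathbb E\zeta^4=O(T^{-1.9})$.

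On $\{\zeta\le\tau\}$, the final regret is at most both $2\tau$ and the regret of $A$. The approximation errors above therefore contribute $O(\tau T^{-0.15})=o(T^{-1/2})$.

On $\{\zeta>\tau\}$, the regret is at most $2\zeta$. This contributes at most $2\mathbb E\zeta^4/\tau^3=O(T^{-0.55})$.

Under the null, $A$ is replaced only if $\zeta>\tau$, which has vanishing probability. Choosing $\eta$ with $(1+\eta)^4\le1+\varepsilon$ completes the proof. ∎

### E.2 Proof of Proposition 6.2

Write $L_\alpha=\log(1/\alpha)$. For the lower bound, repeat Appendix A.2 with all $m$ treatments raised. Replace the null probability $m/K$ by $\alpha$, and take $q=1/L_\alpha$. This gives
$$\phi(q)\,\Psi\Big((1-q)ms^2,\ \sqrt2\,s\big(\sqrt{L_\alpha}-\sqrt{\log L_\alpha}\big)\Big).$$
By (2), this has the claimed form, uniformly in $m$.

For the upper bound, omit Stage 1 of the SSC strategy and set
$$\widehat\theta_0=\theta_0=0,\qquad\eta=L_\alpha^{-1/4}/4,\qquad u=s\sqrt{2\log(2/\alpha)/t}.$$
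Use the status quo as the fallback. If no treatment has a positive mean, then $\overline\theta\le0$, and Lemma 5.1(3) gives level $\alpha$.

If $\theta^*\ge0$, Steps 2–4 of Appendix B.2 apply, without the factor $K/(K-1)$. They bound the expected loss by
$$\Psi(ms^2/t,u)+\frac s{\sqrt t}+\frac s\eta\sqrt{2\log(1/\eta)}+o_T(1).$$
If $\theta^*<0$, loss occurs only upon certification, when $-\overline\theta\le|\overline Y-\overline\theta|$. The same bound then holds without its first term.

The second and third terms are $o(s\sqrt{L_\alpha})$. The claim follows from (2). ∎
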